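\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[a4paper,total={6in,10in}]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\begin{document}

\title{\bf Root-$n$ estimation of average treatment effect with two known index structures: the smoothness boundary and the critical angle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Ye, Fan and Zhu (2020) showed that correctly specified parametric, single-index and nonparametric fits of the propensity score and the outcome regression can be combined freely without changing the root-$n$ limit of the doubly robust estimator. This paper determines how much smoothness such a conclusion needs. The covariates lie in a cube, and their density is bounded away from zero and H\"older of order $\gamma>0$. The propensity score is bounded away from $0$ and $1$ and is a H\"older function of order $a>0$ of $d_1$ known coordinates. The outcome has bounded conditional variance, and its regressions are H\"older functions of order $b>0$ of $d_2$ known coordinates. The two models share $d_0$ coordinates. Put
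$$\kappa=\min\left\{\frac{a+b}{d_0},\ \frac{a}{d_1}+\frac{b}{d_2}+\frac{\gamma}{\min(d_1,d_2)}\right\}.$$
Three results are proved. First, if $\kappa<1/2$, no estimator is uniformly root-$n$ consistent. Second, one estimator that does not use $a$, $b$ or $\gamma$ has the usual normal limit whenever $\kappa>1/2$. Thus smoothness of the covariate density can replace smoothness of the two models when they use different covariates. Third, for two single-index models with $a+b<1/2$ and a Lipschitz density on a square, the root-$n$ rate is attainable exactly when the angle between the indices is at least of order $1/n$.

\medskip\noindent
{\bf Keywords:} Average treatment effect; Covariate density; Doubly robust estimation; Minimax lower bound; Single-index model
\end{abstract}

\section{Introduction}

The average treatment effect (ATE) in an observational study is usually estimated through the propensity score (PS), the outcome regression (OR), or both. The doubly robust estimator of \cite{rrz} uses both. Guo, Ye, Fan and Zhu \cite{guo} studied its nine versions in which each function is fitted parametrically, along a single index treated as known, or nonparametrically. Under correct specification, all nine are root-$n$ consistent with the asymptotic variance found by Hahn \cite{hahn98}. Their expansions need two derivatives for a single-index fit, and more than $d$ derivatives for a fit in $d$ covariates. Their simulations also show that the bias tends to fall as the angle between the two indices grows.

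We ask how far the smoothness conditions can be weakened if any estimator may be used. The answer is known when both functions depend on the same $d$ covariates. For H\"older orders $a$ and $b$, the boundary is $a+b=d/2$, see \cite{rob09} and \cite{lmnr}. The smoothness of the covariate density does not enter it.

In the mixed combinations of \cite{guo}, the two functions depend on different covariates. Let them depend on $d_1$ and $d_2$ coordinates, with $d_0$ in common. The known lower bound then applies when $(a+b)/d_0<1/2$. The known bias bounds are products of two approximation errors, see \cite{nr} and \cite{lmnr}, and they call for $a/d_1+b/d_2>1/2$. We locate the boundary between these conditions and find that it depends on the H\"older order $\gamma$ of the density. Throughout, the indices are known, the support is a cube, overlap holds, the density is bounded away from zero, and $a,b,\gamma>0$. With $\kappa$ as in the abstract, the findings are these.

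\begin{itemize}
\item If $\kappa<1/2$, every estimator has worst-case error at least of order $n^{-2\kappa/(1+2\kappa)}$. This can happen even when the two models share no covariate.
\item If $\kappa>1/2$, a doubly robust estimator has the limit distribution found in \cite{guo}. The same estimator works for all $a$, $b$ and $\gamma$. Its bias is controlled by products of three approximation errors, the third being that of the density.
\item For two single indices, a Lipschitz density and $a+b<1/2$, the root-$n$ rate is attainable if and only if $n$ times the angle between the indices stays away from zero.
\end{itemize}

Table 1 gives the boundary for the combinations in \cite{guo} that have no parametric component. Each index is taken to be one of the coordinates of the cube.

\begin{table}[htbp]
\centering
\caption{Root-$n$ estimation is possible if $\kappa>1/2$ and impossible if $\kappa<1/2$}
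\medskip
\begin{tabular}{llll}
\toprule
In \cite{guo} & PS model & OR model & $\kappa$\\
\midrule
$\hat\Delta_4$ & nonparametric & nonparametric & $(a+b)/d$ \quad (known)\\
$\hat\Delta_9$ & single index & the same index & $a+b$ \quad (known)\\
$\hat\Delta_9$ & single index & another index & $a+b+\gamma$\\
$\hat\Delta_7$ & single index & nonparametric & $a+\min\{b,\ b/d+\gamma\}$\\
$\hat\Delta_8$ & nonparametric & single index & $b+\min\{a,\ a/d+\gamma\}$\\
\bottomrule
\end{tabular}
\end{table}

Section 2 defines the model and the estimator. Section 3 states the two bounds and compares them with earlier work. Section 4 lets the angle shrink with $n$, and Section 5 lists what remains open. All proofs are in the Appendix.

\section{Doubly Robust Estimation}

\subsection{Notation and setup}

We observe $n$ independent copies of $(X,D,Y)$. Here $X\in[0,1]^d$ has density $f$, the treatment $D$ is binary, and $Y=DY(1)+(1-D)Y(0)$. Write $p(x)=P(D=1|X=x)$ and $m_j(x)=\E[Y(j)|X=x]$. The target is
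$$\Delta=\mu_1-\mu_0,\qquad \mu_j=\E[m_j(X)].$$
Fix $L\ge4$. A function is in $\cH^s$ if its partial derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$. Fix $a,b,\gamma>0$ and nonempty sets $I_1,I_2\subset\{1,\dots,d\}$.

\begin{assumption}\label{a1}
Given $X$, the treatment $D$ is independent of $(Y(1),Y(0))$. Also $L^{-1}\le p\le1-L^{-1}$ and $\E[Y^2|X,D]\le L$.
\end{assumption}

\begin{assumption}\label{a2}
$f\in\cH^\gamma$ and $f\ge L^{-1}$ on $[0,1]^d$.
\end{assumption}

\begin{assumption}\label{a3}
$p\in\cH^a$ depends only on the coordinates in $I_1$, and $m_0,m_1\in\cH^b$ depend only on those in $I_2$.
\end{assumption}

Let $\mathcal P$ be the set of laws satisfying these assumptions. Any two linear index structures become sets of coordinates after a linear change of variables. The restriction made here is that the support is then a cube.

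Put $d_1=|I_1|$, $d_2=|I_2|$, $d_0=|I_1\cap I_2|$ and $d_*=\min(d_1,d_2)$. Define
$$\kappa_0=\frac{a+b}{d_0},\qquad \kappa_1=\frac a{d_1}+\frac b{d_2}+\frac\gamma{d_*},\qquad \kappa=\min(\kappa_0,\kappa_1),$$
with $\kappa_0=\infty$ if $d_0=0$. Let $w$, $u$ and $v$ be the blocks of coordinates in $I_1\cap I_2$, $I_1\setminus I_2$ and $I_2\setminus I_1$. Any of them may be empty. Then $p=p(w,u)$ and $m_j=m_j(w,v)$. Adjusting for $w$ alone is not valid in general, because the other two blocks may be dependent given $w$.

Finally, let
$$\Phi=m_1(X)-m_0(X)-\Delta+\frac{D\{Y-m_1(X)\}}{p(X)}-\frac{(1-D)\{Y-m_0(X)\}}{1-p(X)}.$$
Its variance $\Sigma_1$ is Hahn's bound, the common asymptotic variance in Theorem 1 of \cite{guo}. Constants $c,C>0$ and all order symbols depend only on $d,a,b,\gamma,L$ unless stated otherwise, and $n$ is taken large.

\subsection{Estimation procedure}

Set
$$T=\lceil(\log n)^2\rceil,\qquad M=T^2,\qquad J_0=\lceil\sqrt{\log n}\,\rceil,\qquad J=\lfloor\log_2n\rfloor-(d+1)J_0.$$
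The \emph{grid of level $i$} consists of the dyadic intervals, or cubes, of side $2^{-J_0-i}$. For an integer $r\ge0$, let $\cS_r$ be the space of functions on $[0,1]$ that are polynomials of degree at most $r$ on each interval of the grid of level $\lfloor r/M\rfloor$. These spaces increase with $r$. Put $E_i=\cS_{(i+1)M-1}$.

We use a sieve $\cV_1$ of functions of $(w,u)$ for $1/p$, and a sieve $\cV_2$ of functions of $(w,v)$ for $m_1$. For either model, let $E(i,l)$ be the tensor product of $E_i$ in each shared coordinate and $E_l$ in each of that model's other coordinates. The model with fewer coordinates, or the PS model in case of a tie, receives the sieve
$$\cV_*=\sum\big\{E(i,l):\ 0\le i,l\le J,\ \ d_0i+(d_*-d_0)l\le J\big\}.$$
The other model receives $\cV_\circ=E(j_\circ,j_\circ)$, where $j_\circ=\lfloor J/\max(d_1,d_2)\rfloor$. For $t=1,2$, let $K_t$ be the orthogonal projection onto $\cV_t$ in $L^2([0,1]^d,dx)$, with kernel $K_t(x,x')$.

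Given $T$ disjoint batches of $N=\lfloor n/(3T)\rfloor$ observations, start from $\hat h_0=0$ and iterate
\begin{equation}\label{iter}
\hat h_s(x)=\hat h_{s-1}(x)+\frac1{LN}\sum_{i\in\text{batch }s}K_t(x,X_i)\{Z_i-D_i\hat h_{s-1}(X_i)\},\qquad s=1,\dots,T.
\end{equation}
With $t=1$ and $Z_i=1$, the last iterate $\hat\omega$ estimates $\omega=1/p$. With $t=2$ and $Z_i=D_iY_i$, the last iterate $\hat m$ estimates $m_1$.

Divide the sample into three parts whose sizes differ by at most one. For each part, compute $\hat\omega$ from one of the other two parts and $\hat m$ from the remaining one. Evaluating each observation with the fits belonging to its part, put
$$\hat\mu_1=\frac1n\sum_{i=1}^n\big[\hat m(X_i)+D_i\hat\omega(X_i)\{Y_i-\hat m(X_i)\}\big].$$
Define $\hat\mu_0$ in the same way with $1-D$ in place of $D$, and let $\hat\Delta=\hat\mu_1-\hat\mu_0$. The estimator uses $I_1$, $I_2$ and $L$, but none of the three smoothness orders.

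\section{Lower bound and asymptotic distribution}

\begin{theorem}\label{t1}
If $\kappa<1/2$, there is $c>0$ such that, for all large $n$ and every estimator $\tilde\Delta$,
$$\sup_{P\in\mathcal P}P\left(|\tilde\Delta-\Delta|\ge c\,n^{-2\kappa/(1+2\kappa)}\right)\ge\frac18 .$$
In particular, no estimator is root-$n$ consistent uniformly over $\mathcal P$. The bound remains true if $Y$ is restricted to $\{-1,1\}$.
\end{theorem}

\begin{remark}
The bound with $\kappa_0$ is essentially that of Robins et al.\ \cite{rob09}, whose method goes back to \cite{bm}. We include a proof because we need it with a uniform covariate density and use it again in Section 4. The bound with $\kappa_1$ is, to our knowledge, new. The PS and the OR oscillate on two different grids, and the product of the two oscillations is planted in the density. This creates confounding equal to the product of three amplitudes. The observations form the edges of a sparse bipartite graph on the cells, whose components are too small to reveal the sign of the confounding. The rank-one perturbation resembles the planted partition model, see \cite{mns}.
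\end{remark}

\begin{theorem}\label{t2}
For all $a,b,\gamma>0$, the estimator of Section 2.2 satisfies
$$\sup_{P\in\mathcal P}\left[\E\Big(\hat\Delta-\Delta-\frac1n\sum_{i=1}^n\Phi_i\Big)^2\right]^{1/2}\le o(n^{-1/2})+n^{-\kappa}e^{C\sqrt{\log n}}.$$
If $\kappa>1/2$, it is root-$n$ consistent uniformly over $\mathcal P$, and $\sqrt n(\hat\Delta-\Delta)\xrightarrow{d}N(0,\Sigma_1)$ for every $P\in\mathcal P$.
\end{theorem}

\begin{remark}
Fitting the two functions on separate samples, with a linear sieve for $1/p$, follows Newey and Robins \cite{nr}; see also \cite{mcc}. The iteration (\ref{iter}) estimates a truncated series for an inverse Gram matrix without bias. That idea underlies higher order influence functions \cite{rob08,lmnr} and also appears in \cite{kv}. The space $\cV_*$ is a hyperbolic cross, see \cite{dtu}. The new step is the bias bound in Lemma \ref{l2}, which improves on the product of two approximation errors whenever $I_1\ne I_2$. We do not claim that $\Sigma_1$ is the smallest possible variance in $\mathcal P$. Exclusion restrictions can lower the efficiency bound \cite{hahn04}, in line with the super-efficiency noted in \cite{guo}.
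\end{remark}

\begin{remark}
Density smoothness appears in \cite{rob08} as a sufficient condition. It was shown in \cite{lmnr} to be unnecessary at the root-$n$ rate when both models use all covariates. Recent work studies the role of the design for variance estimation \cite{al} and for conditional effects at a point \cite{hl}. Other recent work gives worst-case bounds for general learner classes \cite{gu,hs}. Theorems \ref{t1} and \ref{t2} show that, once the two models use different covariates, the order $\gamma$ can move the root-$n$ boundary for the ATE itself.
\end{remark}

The effect is not confined to H\"older orders below one. Suppose that two covariates enter both models, eight enter only the PS, and eight enter only the OR. Let both models be Lipschitz. Then $\kappa_0=1$, so the classical lower bound gives no obstruction. Also $a/d_1+b/d_2=1/5$, so the product bound does not give the root-$n$ rate. Here $\kappa_1=(2+\gamma)/10$. The root-$n$ rate is attainable if $\gamma>3$ and unattainable if $\gamma<3$. With a Lipschitz density, no estimator has a worst-case rate better than $n^{-3/8}$.

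\section{Effect of the angle between the indices}

Table 1 has one boundary for parallel indices and another for distinct indices. To locate the transition, take $d=2$ and keep Assumptions \ref{a1} and \ref{a2}. Replace Assumption \ref{a3} by the following one, in which $0\le\theta\le1$ is known and the angle is $\arctan\theta$.

\begin{assumption}\label{a4}
$p\in\cH^a$ depends only on $x_1$, and $m_j(x)=r_j(x_1+\theta x_2)$ with $r_j\in\cH^b$ on $[0,1+\theta]$, $j=0,1$.
\end{assumption}

Let $R_n(\theta)$ be the minimax root mean squared error for $\Delta$ under these assumptions.

\begin{theorem}\label{t3}
Suppose that $a,b>0$, $a+b<1/2$ and $\gamma\ge1$. The following hold for all large $n$.
\begin{itemize}
\item[(a)] For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that $R_n(\theta)\le C_\epsilon n^{-1/2}$ whenever $\theta\ge\epsilon/n$.
\item[(b)] There is $c>0$ such that, whenever $\theta\le1/(200n)$,
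$$R_n(\theta)\ge c\,\min\left\{\frac1{n\sqrt\theta},\ n^{-\frac{2(a+b)}{1+2(a+b)}}\right\}.$$
\end{itemize}
Consequently, $R_n(\theta_n)=O(n^{-1/2})$ if and only if $\liminf n\theta_n>0$.
\end{theorem}

\begin{remark}
The probability of treatment given the OR index is an average of $p$ over a window of width $\theta$, and this window contains about $n\theta$ observations. The theorem says that a constant expected number is both necessary and sufficient. Part (a) does not use the smoothness of $r_0$ and $r_1$. Part (b) holds even if $X$ is known to be uniform.
\end{remark}

\section{Discussion}

For known indices and covariates on a cube, the normal limit obtained in \cite{guo} can be reached whenever $\kappa>1/2$, and no estimator is uniformly root-$n$ consistent when $\kappa<1/2$. If the density is smooth enough, only the number of shared covariates matters. If it is rough, covariates that enter only one model matter as well.

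We have not decided the case $\kappa=1/2$. For $\kappa<1/2$, our results place the minimax exponent between $\kappa$ and $2\kappa/(1+2\kappa)$ without determining it. The lower bounds remain valid when the indices are unknown, but the upper bounds use them. The estimators were designed to prove attainability, and we make no claim about their behavior in small samples.

\section{Appendix}

\subsection{Comparison of two mixtures}

Consider laws of one observation indexed by a real vector $z=(z_1,\dots,z_q)$, with $q\le3$ and $|z_r|\le1/10$, and by a collection of signs. Each observation has a \emph{label}, which is a function of it. The signs are attached to the cells of one or two finite partitions of the label space. Put $z^-=(-z_1,z_2,\dots,z_q)$. Let $\bar P_z$ be the law of the sample when the signs are first drawn independently and uniformly.

\begin{lemma}\label{l1}
Suppose that $k\ge50n$ and that the following hold.
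\begin{itemize}
\item[(i)] The law of the label depends on neither $z$ nor the signs, and each cell has probability at most $1/k$.
\item[(ii)] Given the label, the observation has a density $\ell_z$ with respect to a fixed probability measure. This density involves only the signs of the cells containing the label. It extends analytically to complex $|z_r|\le1/10$, with $|\ell_z-1|\le1/2$.
\item[(iii)] For a set $G$ of observations, let $L_G(z)$ be the average over the signs of $\prod_{i\in G}\ell_z(o_i)$. Then $\delta_G(z)=L_G(z)-L_G(z^-)$ is odd in each $z_r$, and it vanishes if $|G|=1$.
\end{itemize}
Then $\mathrm{TV}(\bar P_z,\bar P_{z^-})\le C\,nk^{-1/2}|z_1\cdots z_q|$.
\end{lemma}

\noindent\textbf{Proof.} Join two observations if their labels share a cell. Distinct connected components involve disjoint sets of signs. Hence, given the labels, the mixture density is the product of $L_G(z)$ over the components $G$, and each factor is a probability density.

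On the complex polydisc, $|\delta_G|\le2(3/2)^{|G|}$. Schwarz's lemma in each variable gives
$$|\delta_G(z)|\le2\cdot10^q(3/2)^{|G|}|z_1\cdots z_q|.$$
Since $L_G\ge2^{-|G|}$ at real arguments, the squared Hellinger distance between $L_G(z)$ and $L_G(z^-)$ is at most $C(9/2)^{|G|}(z_1\cdots z_q)^2$. It is zero if $|G|=1$.

A given tree on $s$ observations is present with probability at most $(2/k)^{s-1}$, as one sees by exposing the labels from a root. By Cayley's formula, the expected number of components of size $s$ is at most
$$\binom ns s^{s-2}(2/k)^{s-1}\le\frac k2\Big(\frac{2en}k\Big)^s.$$
Squared Hellinger distance is subadditive over products, and the labels have the same law under both mixtures. The squared Hellinger distance between the mixtures is therefore at most
$$C(z_1\cdots z_q)^2\,k\sum_{s\ge2}(9en/k)^s\le C(z_1\cdots z_q)^2\,n^2/k.$$
The Hellinger distance bounds the total variation distance. \hfill$\Box$

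\medskip
We use the lemma through the usual reduction to testing. Suppose that the total variation distance is at most $1/2$. Suppose also that $\Delta\le-\varrho$ at $z$ and $\Delta\ge\varrho$ at $z^-$, each for at least $7/8$ of the sign patterns. One of $\bar P_z(\tilde\Delta\ge0)$ and $\bar P_{z^-}(\tilde\Delta<0)$ is at least $1/4$. Hence some law $P$ in the family satisfies
\begin{equation}\label{test}
P(|\tilde\Delta-\Delta|\ge\varrho)\ge1/8.
\end{equation}

\subsection{Bias of the two projections}

Write $m=m_1$, $g=pf$ and $\langle h,h'\rangle_g=\int hh'g\,dx$. Let $\Pi_t$ be the orthogonal projection onto $\cV_t$ for this inner product. Define
$$\cB(p,m,f)=\langle\omega-\Pi_1\omega,\ m-\Pi_2m\rangle_g,\qquad\omega=1/p.$$

\begin{lemma}\label{l2}
Uniformly over $\mathcal P$, $|\cB(p,m,f)|\le CJ^3(2^{-\kappa J}+n^{-2})$.
\end{lemma}

\noindent\textbf{Proof.} Integrating out the coordinates outside $I_1\cup I_2$ preserves Assumption \ref{a2} and does not change $\cB$. We may thus assume that $x=(w,u,v)$.

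\medskip\noindent\textbf{Step 1: expansion over three resolutions.}
For $0\le i\le J$, let $p^{(i)}$, $m^{(i)}$ and $f^{(i)}$ be the piecewise Taylor approximations on the grid of level $i$. Each depends on the same coordinates as the function it approximates. Their degrees are bounded, and their uniform errors are $O(2^{-(J_0+i)s})$ with $s=a,b,\gamma$ respectively. Let the index $J+1$ denote the function itself. For large $n$, all these approximations lie in the convex set
$$1/(2L)\le p\le2,\qquad 1/(2L)\le f\le2L.$$

The formula for $\cB$ makes sense on this set, whether or not $f$ integrates to one. We have $\Pi_th=G_t^{-1}K_t(gh)$, where $G_t$ is the operator $h\mapsto K_t(gh)$ on $\cV_t$ and $\|G_t^{-1}\|_{L^2\to L^2}\le4L^2$. Differentiate along line segments, using $(G^{-1})'=-G^{-1}G'G^{-1}$. This shows that $\cB$, its derivatives in a direction $\dot p$ or $\dot f$, and its mixed derivative are bounded by $C\|m\|_\infty$ times the supremum norms of the directions used. Also $\cB$ is linear in $m$.

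Let $\cB_{ijl}=\cB(p^{(i)},m^{(j)},f^{(l)})$, with value zero if an index is $-1$. Let $\nabla\cB_{ijl}$ be its backward difference in all three indices. It follows that
\begin{equation}\label{tele}
\cB(p,m,f)=\sum_{0\le i,j,l\le J+1}\nabla\cB_{ijl},\qquad|\nabla\cB_{ijl}|\le C2^{-ai-bj-\gamma l}.
\end{equation}
Steps 2 and 3 show that $\cB_{ijl}=O(n^{-2})$ whenever
\begin{equation}\label{exact}
d_1i\le J,\quad\text{or}\quad d_2j\le J,\quad\text{or}\quad d_0\max\{\min(i,j),l\}+(d_*-d_0)l\le J.
\end{equation}

\medskip\noindent\textbf{Step 2: rules for tracking resolution.}
Fix a block of coordinates. Call a bounded function \emph{$i$-flat} in the block if it is uniformly within $O(n^{-2})$ of a function that, in each coordinate of the block, is piecewise polynomial of degree $O(T)$ on the grid of level $i$. Say that a function of bounded $L^2$ norm \emph{has level $i$} in the block if it is within $O(n^{-2})$ in $L^2$ of a function that belongs to $\cS_{iM+O(T)}$ in each coordinate of the block. Neither definition restricts the dependence on other coordinates. An $i$-flat function has level $i$, and both properties persist when $i$ is increased. Each rule below will be used a bounded number of times.

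\begin{itemize}
\item[(R1)] Suppose that $h$ is bounded above and away from zero, and is piecewise polynomial of bounded degree in the block on the grid of level $i$. Then $1/h$ is $i$-flat. Indeed, truncate $1/h=C^{-1}\sum_{s\ge0}(1-h/C)^s$ after $T$ terms. The error is $O(e^{-cT})$.

\item[(R2)] Multiplication by an $i$-flat function preserves both properties, since it adds $O(T)$ to the degree on the same grid. Integration over coordinates outside the block also preserves them.

\item[(R3)] Let $g_t$ be the marginal of $g$ on the coordinates in $I_t$. Suppose that $g_t$ is piecewise polynomial of bounded degree in the block on the grid of level $i$. Then $\Pi_t$ preserves level $i$ for functions of the coordinates in $I_t$.

To see this, choose an orthonormal basis of $L^2[0,1]$ that contains the constant and is adapted to the chain $(\cS_r)$. The projection $K_t$ is diagonal in the tensor product basis. It therefore preserves membership in any $\cS_r$ in any coordinate. Now truncate
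$$\Pi_th=\sum_{s\ge0}\Big(I-\frac{K_tg_t}{4L}\Big)^s\frac{K_t(g_th)}{4L}$$
after $T$ terms. The $L^2$ error is $O(e^{-cT})$, and each factor adds $O(1)$ to the degree. This is the familiar argument for inverses of band matrices, see \cite{dms}.

\item[(R4)] Let $Q_i$ be the projection in $L^2(dx)$ onto $E_i$ in every coordinate of the block. If $h$ has level $i$, then $\|h-Q_ih\|_2=O(n^{-2})$, because $O(T)<M$ for large $n$.
\end{itemize}
For an empty block, both properties are vacuous and $Q_i$ is the identity. A superscript on $Q_i$ will name the block.

\medskip\noindent\textbf{Step 3: the bias is negligible under (\ref{exact}).}
In this step $p,m,f$ stand for $p^{(i)},m^{(j)},f^{(l)}$. If $d_2j\le J$, then $m\in\cV_2$ and $\cB=0$. If $d_1i\le J$, then $\omega$ is within $O(n^{-2})$ of $\cV_1$ by (R1), so $\cB=O(n^{-2})$. Assume from now on that both conditions fail and that the third condition in (\ref{exact}) holds. In particular $d_*l\le J$.

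Use the subscript $*$ for the model with sieve $\cV_*$, and $\circ$ for the other model. Call their unshared blocks $y$ and $y'$, so that $\{y,y'\}=\{u,v\}$. Let $h_*,h_\circ\in\{\omega,m\}$ be their targets, and put $e_*=h_*-\Pi_*h_*$ and $e_\circ=h_\circ-\Pi_\circ h_\circ$. Define
$$g_*=\int g\,dy',\qquad q=g/g_*,\qquad F(w,y)=\int e_\circ(w,y')\,q(w,y,y')\,dy'.$$
Then
\begin{equation}\label{dual}
\cB=\int e_*F\,g_*\,dw\,dy=\int h_*(F-\Pi_*F)\,g_*\,dw\,dy.
\end{equation}
Both $e_*g_*$ and $(F-\Pi_*F)g_*$ are orthogonal to $\cV_*$ in $L^2(dx)$.

The key fact is that $q$ depends on $y$ only through $f$. If $*$ is the PS model, then $p$ cancels and $q=f/\int f\,dy'$. If $*$ is the OR model, then $p$ does not depend on $y$. In both cases $q$ is $l$-flat in $y$ by (R1) and (R2). Hence $F$ has level $l$ in $y$.

If $d_0=0$, this already puts $F$ within $O(n^{-2})$ of $\cV_*$, and (\ref{dual}) gives the claim. Otherwise, let $i'=\max\{\min(i,j),l\}$. Then $i'\le J$ and $E(i',l)\subset\cV_*$. There are three cases.

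\medskip\noindent(a) \emph{The index of model $\circ$ equals $\min(i,j)$.}
This index exceeds $j_\circ$, because the first two conditions in (\ref{exact}) fail. Thus $\Pi_\circ h_\circ$ belongs to $\cS_{i'M}$ in each coordinate, and $e_\circ$ has level $i'$ in $w$. Moreover $q$ is $i'$-flat in $w$: either it involves only $f$, or $\circ$ is the PS model and $i\le i'$. By (R2), $F$ has level $i'$ in $w$. By (R4), it is within $O(n^{-2})$ of $Q^w_{i'}Q^y_lF\in\cV_*$. The first formula in (\ref{dual}) gives $\cB=O(n^{-2})$.

\medskip\noindent(b) \emph{Model $*$ is the PS model and $i<j$.}
Now $g_*$ is piecewise polynomial of bounded degree on the grid of level $i'$. By (R1)--(R3), $e_*g_*$ has level $i'$ in $w$. Since $Q^w_{i'}$ is self-adjoint,
$$\cB=\int e_*g_*\,Q^w_{i'}Q^y_lF\,dw\,dy+O(n^{-2})=O(n^{-2}).$$

\medskip\noindent(c) \emph{Model $*$ is the OR model and $j<i$.}
Now $g_*=\int pf\,dy'$ is piecewise polynomial of bounded degree in $y$ on the grid of level $l$. By (R2) and (R3), $(F-\Pi_*F)g_*$ has level $l$ in $y$. Also $Q^y_lm\in E(j,l)\subset\cV_*$. The second formula in (\ref{dual}) gives
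$$\cB=\int(Q^y_lm)(F-\Pi_*F)\,g_*\,dw\,dy+O(n^{-2})=O(n^{-2}).$$

\medskip\noindent\textbf{Step 4: summation.}
Condition (\ref{exact}) is preserved when an index is decreased. So $\nabla\cB_{ijl}=O(n^{-2})$ whenever it holds.

Suppose that it fails. Then $i>J/d_1$ and $j>J/d_2$. If $l>J/d_*$, it follows that $ai+bj+\gamma l\ge\kappa_1J$. If $l\le J/d_*$, the failure of the third condition forces $d_0>0$ and $d_0\min(i,j)+(d_*-d_0)l>J$. Then
$$ai+bj+\gamma l\ge\frac{a+b}{d_0}\{J-(d_*-d_0)l\}+\gamma l.$$
The right side is affine in $l$. It equals $\kappa_0J$ at $l=0$, and $(a+b+\gamma)J/d_*\ge\kappa_1J$ at $l=J/d_*$. Thus $ai+bj+\gamma l\ge\kappa J$ in every case. The sum in (\ref{tele}) has $(J+2)^3$ terms, which proves the lemma. \hfill$\Box$

\subsection{Proof of Main Results}

Fix smooth functions $\beta,\beta_1:\mathbb R\to[0,1]$ of period one. Let $\beta$ vanish near the integers and equal one on $[1/8,7/8]$. Let $\beta_1$ be nonzero and supported, modulo one, in $[3/8,5/8]$. In the lower bounds, $m_0=0$, and the potential outcomes take values in $\{-1,1\}$ and are independent of $D$ given $X$. The constant $c_0>0$ will be chosen small.

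\subsubsection{Theorem \ref{t1} when $\kappa=\kappa_0$}

Divide the range of $w$ into $k=h^{-d_0}$ cubes of side $h$, where $1/h$ is an integer and
\begin{equation}\label{range}
50n\le k\le n^{2/(1+2\kappa_0)}.
\end{equation}
Attach a sign $\sigma_j$ to the $j$th cube, and let $\sigma(w)$ be the sign of the cube containing $w$. Put
$$\varphi=\sigma(w)\prod_r\beta(w_r/h),\qquad\psi=\sigma(w)\prod_r\beta_1(w_r/h),\qquad A=c_0h^a,\qquad B=\frac{c_0\sqrt k}{nh^a}.$$
By (\ref{range}), $B\le c_0h^b$. Take
$$f=1,\qquad p=\frac{1+A\varphi}2,\qquad m_1=\frac{B\psi}{1+A\sigma(w)}.$$
The bumps vanish near the faces of the cubes, and their derivatives of order $s$ are $O(h^{-s})$. Hence these laws, and those with $-B$ in place of $B$, belong to $\mathcal P$ for small $c_0$.

Apply Lemma \ref{l1} with label $X$ and $z=(B,A)$. Since $\varphi=\sigma(w)$ wherever $\psi\ne0$, the density of $(D,Y)$ with respect to the uniform law is
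$$\ell_z=1+(2D-1)A\varphi+DYB\psi.$$
Its average over the signs is one, so $\delta_G=0$ if $|G|=1$. Reversing all signs shows that $L_G(B,A)=L_G(-B,-A)$. Thus $\delta_G$, which is odd in $B$, is also odd in $A$. The total variation distance is at most $Cnk^{-1/2}AB=Cc_0^2\le1/2$.

Since $\sigma/(1+A\sigma)=(\sigma-A)/(1-A^2)$ for $\sigma=\pm1$,
$$\Delta=\frac{B}{1-A^2}\Big(\int_0^1\beta_1\Big)^{d_0}\Big(\frac1k\sum_j\sigma_j-A\Big).$$
We have $A\sqrt k\to\infty$ because $a/d_0<1/2$. By Chebyshev's inequality, the last factor is at most $-A/2$ for at least $7/8$ of the sign patterns. So (\ref{test}) holds with
\begin{equation}\label{sep}
\varrho=c\sqrt k/n.
\end{equation}
Since $\kappa_0<1/2$, the range (\ref{range}) contains admissible values of $k$ for large $n$. The largest one gives the assertion. \hfill$\Box$

\subsubsection{Theorem \ref{t1} when $\kappa=\kappa_1<\kappa_0$}

Here $I_1\ne I_2$, so we can choose distinct coordinates $i_1\in I_1$ and $i_2\in I_2$. Let $\tilde x=2x$ modulo one, coordinate by coordinate. The point $x$ is determined by $\tilde x$ and the first binary digits of its coordinates. For $t=1,2$, let $\xi_t=1$ if $x_{i_t}<1/2$ and $\xi_t=-1$ otherwise.

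Put $k=\lceil n^{2/(1+2\kappa_1)}\rceil$, which exceeds $50n$ for large $n$, and $h_t=1/\lceil k^{1/d_t}\rceil$. For $t=1,2$, partition the range of $(\tilde x_r)_{r\in I_t}$ into cubes of side $h_t$. Attach a sign to each cube, and let $\sigma_t(\tilde x)$ be the sign of the cube containing $\tilde x$ in partition $t$. Define
$$\varphi=\xi_1\sigma_1(\tilde x)\prod_{r\in I_1}\beta(\tilde x_r/h_1),\qquad\psi=\xi_2\sigma_2(\tilde x)\prod_{r\in I_2}\beta(\tilde x_r/h_2).$$
These are smooth functions of the coordinates in $I_1$ and $I_2$ respectively, because each vanishes near the jumps of its sign factors. Let
$$A=c_0h_1^a,\qquad B=c_0h_2^b,\qquad\eta=c_0\min(h_1,h_2)^\gamma,$$
so that $AB\eta$ is of order $c_0^3k^{-\kappa_1}$. Take
\begin{equation}\label{plant}
f=1+\eta\psi\{\varphi+A(1-\varphi^2)\},\qquad p=\frac{1+A\varphi}2,\qquad m_1=\frac{B\psi}{1+A\eta\psi}.
\end{equation}

Changing the digit $\xi_2$ reverses $\psi$ and leaves $\varphi$ unchanged. Hence $f$ is a density and $\tilde X$ is uniform. The derivatives of order $s$ of $f-1$, $p-1/2$ and $m_1$ are $O(\eta\min(h_1,h_2)^{-s})$, $O(Ah_1^{-s})$ and $O(Bh_2^{-s})$. For small $c_0$, these laws and those with $-B$ therefore belong to $\mathcal P$.

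To compute $\Delta=\int m_1f$, first average over $\xi_1$. This removes the term that is odd in $\varphi$. Then average over $\xi_2$. We obtain
$$\Delta=B\int\Big(\psi-\frac{A\eta\,\varphi^2\psi^2}{1+A\eta\psi}\Big)dx=-AB\eta\int\frac{\varphi^2\psi^2}{1-A^2\eta^2\psi^2}\,dx.$$
In each coordinate, $\beta(\tilde x_r/h_1)$ and $\beta(\tilde x_r/h_2)$ both equal one on a set of measure at least $1/2$. So $\Delta\le-2^{-d}AB\eta$ for every sign pattern. Replacing $B$ by $-B$ reverses the sign of $\Delta$.

Apply Lemma \ref{l1} with label $\tilde X$ and $z=(B,A,\eta)$. With respect to the uniform law on the digits, $D$ and $Y$, the conditional density is
$$\ell_z=f\,\{1+(2D-1)A\varphi\}\Big(1+\frac{DYB\psi}{1+A\eta\psi}\Big),$$
which satisfies (i) and (ii). It remains to check (iii). Reversing all signs in the first partition, or all signs in the second, gives
$$L_G(B,A,\eta)=L_G(B,-A,-\eta)=L_G(-B,A,-\eta).$$
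Hence $\delta_G$, which is odd in $B$, is also odd in $\eta$ and in $A$.

Now let $|G|=1$. If $D=0$, the density does not involve $B$. If $D=1$, use the identity
$$f\,(1+A\varphi)=1+A\eta\psi+\varphi\big[A+\eta\psi\{1+A^2(1-\varphi^2)\}\big].$$
Its last term is odd in $\varphi$. The average of $\ell_z$ over $\sigma_1$ is therefore $1+A\eta\psi+YB\psi$, and the average of this over $\sigma_2$ is one. So $\delta_G=0$. This cancellation is the purpose of the term $A(1-\varphi^2)$ in (\ref{plant}).

By Lemma \ref{l1}, the total variation distance is at most $Cc_0^3\,nk^{-1/2-\kappa_1}\le1/2$ for small $c_0$. Thus (\ref{test}) holds with $\varrho=2^{-d}AB\eta\ge c\,n^{-2\kappa_1/(1+2\kappa_1)}$. \hfill$\Box$

\subsubsection{Theorem \ref{t2}}

It suffices to treat $\hat\mu_1$, since the argument for $\hat\mu_0$ is the same with $1-p$. Let $\Lambda$ denote a power of $\log n$ that may change from line to line. Note that $\Lambda2^{-cJ_0}\to0$ for every $c>0$. In (a)--(c), we drop the index $t$ and let $h$ be the target, $\omega$ or $m$, of the iteration (\ref{iter}).

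\medskip\noindent(a) \textbf{The projection kernel.}
Consider the projection onto polynomials of degree less than $r$ on an interval of length $\lambda$. The Legendre basis shows that its kernel is at most $r^2/\lambda$ on the diagonal. By the Cauchy--Schwarz inequality, its norm on $L^\infty$ is at most $r$.

Each sieve is spanned by the union of the tensor bases of at most $(J+1)^2$ spaces $E(i,l)$. In these spaces the degrees are less than $(J+1)M$, and the cells have volume at least $2^{-J-dJ_0}$. The pairs $(i,l)$ that define $\cV_*$ form a set closed under decreasing either index. So, after the unused coordinates are integrated out, the projection onto $\cV_*$ is the sum of $(Q^w_i-Q^w_{i-1})(Q^y_l-Q^y_{l-1})$ over these pairs, with $Q_{-1}=0$. The projection onto $\cV_\circ$ is a single tensor product. Consequently,
\begin{equation}\label{kernel}
\sup_xK(x,x)\le\Lambda2^{J+dJ_0}\le\Lambda n2^{-J_0},\qquad\|K\|_{L^\infty\to L^\infty}\le\Lambda.
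\end{equation}

\medskip\noindent(b) \textbf{The mean of the iterates.}
Define $\Gamma\psi=\psi-L^{-1}K(g\psi)$ on $\cV$. This operator is self-adjoint. Its $L^2$ norm is at most $1-L^{-3}$, since $L^{-2}\le g\le L$.

The marginal $g_t$ is uniformly within $C2^{-J_0\min(a,\gamma,1)}$ of a function $g'$ that is constant on the cubes of level $0$ and takes values in $[L^{-2},L]$. Multiplication by $g'$ preserves $\cV$. Thus
$$\Gamma\psi=(1-g'/L)\psi-L^{-1}K\{(g_t-g')\psi\}.$$
By (\ref{kernel}), the norm of $\Gamma$ for the supremum norm on $\cV$ is at most $\rho=1-L^{-3}/2$ when $n$ is large.

The series $\Pi\psi=L^{-1}\sum_{s\ge0}\Gamma^sK(g\psi)$ now gives $\|\Pi\|_{L^\infty\to L^\infty}\le\Lambda$. The sieve contains the piecewise Taylor approximation of $h$ at level $\lfloor J/d\rfloor$. Hence $\|h-\Pi h\|_\infty\le n^{-c}$.

Given $\hat h_{s-1}$, the increment in (\ref{iter}) has mean $L^{-1}K\{g(h-\hat h_{s-1})\}$. Also $K(gh)=K(g\Pi h)$. Therefore
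\begin{equation}\label{mean}
\E\hat h_s=\Pi h-\Gamma^s\Pi h,\qquad\|\E\hat h_s\|_\infty\le C,\qquad\|\E\hat h_T-h\|_\infty\le Cn^{-c}.
\end{equation}

\medskip\noindent(c) \textbf{The variance of the iterates.}
Let $\zeta_s=\hat h_s-\E[\hat h_s|\hat h_{s-1}]$ and $\nu_s=\sup_x\Var\,\hat h_s(x)$. The $\zeta_s$ are martingale differences, and $\hat h_s-\E\hat h_s=\sum_{r\le s}\Gamma^{s-r}\zeta_r$. For $\psi\in\cV$, the reproducing property of $K$ and the independence of the batches give
$$\E\Big(\int\zeta_r\psi\,dx\Big)^2\le\frac CN\int\psi(x)^2\{1+\E\hat h_{r-1}(x)^2\}\,dx\le\frac CN\|\psi\|_2^2\,(1+\nu_{r-1}).$$
Summing a geometric series, we obtain for every $\psi\in L^2$
$$\Var\int\hat h_s\psi\,dx\le\frac CN\|\psi\|_2^2\Big(1+\max_{r<s}\nu_r\Big).$$
The choice $\psi=K(x,\cdot)$ and (\ref{kernel}) give $\nu_s\le\Lambda2^{-J_0}(1+\max_{r<s}\nu_r)$. By induction from $\nu_0=0$, all $\nu_s$ are at most one. Hence
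\begin{equation}\label{var}
\nu_T\le\Lambda2^{-J_0},\qquad\Var\int\hat h_T\psi\,dx\le\frac CN\|\psi\|_2^2.
\end{equation}

\medskip\noindent(d) \textbf{The remainder.}
Fix one of the three parts of the sample. The summand of $\hat\mu_1$ differs from $m(X)+D\omega(X)\{Y-m(X)\}$ by
$$(1-D\omega)(\hat m-m)+D(\hat\omega-\omega)(Y-m)-D(\hat\omega-\omega)(\hat m-m).$$
The fits $\hat\omega$ and $\hat m$ are independent of each other and of this part. By (\ref{mean}) and (\ref{var}), their mean squared errors tend to zero uniformly in $x$. The displayed difference therefore has second moment $o(1)$. Its average over the part is thus within $o(n^{-1/2})$, in $L^2$, of its conditional mean $-\langle\hat\omega-\omega,\hat m-m\rangle_g$.

Write $\hat\omega-\omega=b_1+s_1$ and $\hat m-m=b_2+s_2$, where $b_1,b_2$ are the means and $s_1,s_2$ are centered. By (\ref{mean}) and (\ref{var}),
$$\E\langle b_1,s_2\rangle_g^2+\E\langle s_1,b_2\rangle_g^2\le\frac{Cn^{-2c}}N=o(n^{-1}).$$
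Conditioning on $s_1$ gives
$$\E\langle s_1,s_2\rangle_g^2\le\frac CN\,\E\|s_1\|_2^2\le\frac{\Lambda2^{-J_0}}N=o(n^{-1}).$$
Finally, $\langle b_1,b_2\rangle_g=\cB(p,m,f)+O(\rho^T)$. By Lemma \ref{l2} and the definition of $J$, its absolute value is at most $n^{-\kappa}e^{C\sqrt{\log n}}+O(n^{-1})$. Adding the three parts and the two arms proves the inequality. The remaining assertions follow from $\sup_{\mathcal P}\Sigma_1<\infty$ and the central limit theorem. \hfill$\Box$

\subsubsection{Theorem \ref{t3}}

\textbf{Part (b).} Use the construction of Section 6.3.1 with $d_0=1$, $w=x_1$, $\kappa_0=a+b$ and
$$k=\Big\lfloor\min\Big\{\frac1{4\theta},\ n^{2/(1+2\kappa_0)}\Big\}\Big\rfloor.$$
This value satisfies (\ref{range}). Replace $\beta_1(x_1/h)$ in $\psi$ by $\beta_1((x_1+\theta x_2)/h)$. Since $\theta\le h/4$, wherever this factor is nonzero the points $x_1$ and $x_1+\theta x_2$ lie in the same cell and $\beta(x_1/h)=1$. So $m_1$ is a function of $x_1+\theta x_2$ and Assumption \ref{a4} holds. The formulas for $\ell_z$ and $\Delta$ are unchanged. The result follows from (\ref{test}) and (\ref{sep}).

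\medskip\noindent\textbf{Part (a).} Again it suffices to estimate $\mu_1$. Constants may now depend on $\epsilon$. Let $S=X^{(1)}+\theta X^{(2)}$ be the OR index, where $X^{(1)},X^{(2)}$ are the coordinates of $X$. For $0<t<1+\theta$, the set $\{y\in[0,1]:t-\theta y\in[0,1]\}$ has length
$$\lambda(t)=\min\{1,\ t/\theta,\ (1+\theta-t)/\theta\}.$$
For a function $h$ on the square, let $[h](t)$ be the average of $h(t-\theta y,y)$ over this set. Then
\begin{equation}\label{section}
\int h(x)\psi(x_1+\theta x_2)\,dx=\int[h](t)\,\psi(t)\lambda(t)\,dt.
\end{equation}
With $g=pf$ and $W=[f]/[g]$, it follows that $\mu_1=\E[DYW(S)]$.

Let $\mathcal T=\{t:n\theta\lambda(t)\ge\epsilon\}$. Since $n\theta\ge\epsilon$, its complement lies within $\epsilon/n$ of the two endpoints. Hence $P(S\notin\mathcal T)\le C/n$. We construct a nearly unbiased estimate of $W$ on $\mathcal T$. Each ingredient below uses its own subsample of size $n'\asymp n$, and the number of subsamples is bounded.

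\medskip\noindent\emph{Two histograms.}
Use square cells of side $h=1/\lceil\sqrt n\,\rceil$. Let $\hat f$ be the histogram estimate of $f$. Let $\pi(x)=f(x)/\int f(x_1,y)\,dy$ be the conditional density of the second coordinate given the first. Let $\hat\pi$ be the cell count divided by $h$ times the count in the cell's column. Set $\hat\pi=0$ on empty columns and outside the square. For $(\hat\chi,\chi)$ equal to $(\hat f,f)$ or $(\hat\pi,\pi)$, and every $\Psi\in L^2$,
\begin{equation}\label{hist}
\sup_x|\E\hat\chi(x)-\chi(x)|\le\frac C{\sqrt n},\qquad\sup_x\E\hat\chi(x)^2\le C,\qquad\Var\int\hat\chi\Psi\,dx\le\frac Cn\|\Psi\|_2^2.
\end{equation}

For $\hat f$, these follow from the Lipschitz property and $n'h^2\asymp1$. For $\hat\pi$, condition on the column counts $N_j$. On a nonempty column, $\hat\pi$ has conditional mean $\pi+O(h)$ and conditional variance at most $C/(hN_j)$. The columns are conditionally independent. A nonempty column $j$ contributes at most $ChN_j^{-1}\int_{\text{column }j}\Psi^2$ to the conditional variance of $\int\hat\pi\Psi$. The conditional mean of this integral depends on the counts only through the set of empty columns. Since $\E[N_j^{-1};N_j\ge1]\le C/(nh)$ and $P(N_j=0)\le e^{-c\sqrt n}$, the bounds (\ref{hist}) follow.

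\medskip\noindent\emph{The numerator and the denominator of $W$.}
Put $\hat F=[\hat f]$. On a fresh subsample, put
$$\hat G(t)=\frac1{n'\theta\lambda(t)}\sum_iD_i\,\hat\pi\Big(X_i^{(1)},\frac{t-X_i^{(1)}}\theta\Big).$$
Let $f_1$ be the density of $X^{(1)}$. Given $\hat\pi$, the mean of $\hat G(t)$ is $[pf_1\hat\pi](t)$, and its variance is at most $C[\hat\pi^2](t)/\{n\theta\lambda(t)\}$. Also $\int\hat G\psi\lambda\,dt$ is the sample average of
$$D_i\int_0^1\hat\pi(X_i^{(1)},y)\,\psi(X_i^{(1)}+\theta y)\,dy.$$
Apply (\ref{section}), (\ref{hist}) and the law of total variance. For $(\hat H,H)$ equal to $(\hat F,[f])$ or $(\hat G,[g])$, we obtain
\begin{equation}\label{FG}
\sup_t|\E\hat H(t)-H(t)|\le\frac C{\sqrt n},\quad\sup_{t\in\mathcal T}\E\hat H(t)^2\le C,\quad\Var\int\hat H\psi\lambda\,dt\le\frac Cn\int\psi^2\lambda\,dt.
\end{equation}

\medskip\noindent\emph{The ratio.}
Let $\tilde g$ be the histogram estimate of $g$ with side of order $n^{-1/4}$, clipped to $[L^{-2},L]$, and let $\tilde G=[\tilde g]$. At each point, the unclipped histogram has bias $O(n^{-a/4})$ and stochastic error $O(n^{-1/4})$ in every fixed moment. Fix an integer $q\ge2/a$. By Jensen's inequality, $\sup_t\E|\tilde G(t)-[g](t)|^{2q}\le C/n$.

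With independent copies $\hat G_1,\dots,\hat G_{q-1}$ of $\hat G$, define
$$\hat W=1_{\mathcal T}\,\frac{\hat F}{\tilde G}\sum_{s=0}^{q-1}\prod_{r=1}^s\Big(1-\frac{\hat G_r}{\tilde G}\Big).$$
Independence and (\ref{FG}) give $\sup_t\E\hat W(t)^2\le C$. On $\mathcal T$,
$$\E[\hat W|\tilde G]=\frac{\E\hat F}{\E\hat G}\Big\{1-\Big(1-\frac{\E\hat G}{\tilde G}\Big)^q\Big\}.$$
Hence
\begin{equation}\label{Wbias}
\sup_{t\in\mathcal T}\E\big(\E[\hat W(t)|\tilde G]-W(t)\big)^2\le C/n.
\end{equation}

\medskip\noindent\emph{The estimator.}
Estimate $\mu_1$ by the average of $DY\hat W(S)$ on a last subsample. Its expected conditional variance given $\hat W$ is at most $C/n$. Its conditional mean is $\hat U=\int\hat W\,r_1[g]\lambda\,dt$. By (\ref{Wbias}) and $P(S\notin\mathcal T)\le C/n$, we have $\E(\E[\hat U|\tilde G]-\mu_1)^2\le C/n$.

It remains to bound $\Var(\hat U|\tilde G)$. By the Efron--Stein inequality \cite[Theorem 3.1]{blm}, the variance of a function of independent arguments is at most the sum of its expected conditional variances in one argument at a time. Given $\tilde G$, the variable $\hat U$ is affine in each of $\hat F,\hat G_1,\dots,\hat G_{q-1}$. In any one argument $\hat H$, its linear part is $\int\hat H\psi\lambda\,dt$. Here $\psi$ depends only on the other arguments and vanishes outside $\mathcal T$, and $\sup_t\E[\psi(t)^2|\tilde G]\le C$ by (\ref{FG}). The last bound in (\ref{FG}) shows that each of the $q$ terms is at most $C/n$. The mean squared error is therefore at most $C/n$.

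For the final assertion, (a) applies if $\liminf n\theta_n>0$. If $n\theta_n\to0$ along a subsequence, then (b) and $a+b<1/2$ give $\sqrt n\,R_n(\theta_n)\to\infty$ along it. \hfill$\Box$

\end{document}
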